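\documentclass[sigconf,nonacm]{acmart}
\usepackage{mathtools,algorithm,booktabs,xspace}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ecand}{E_{\mathcal{C}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\edge}[1]{\langle #1\rangle}
\newcommand{\ais}{\textsf{AIS}\xspace}
\newcommand{\sar}{\textsf{SAR}\xspace}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Ascend}{\mathsf{Ascend}}
\newcommand{\spara}[1]{\vspace{2mm}\noindent\textbf{#1.}}
\allowdisplaybreaks

\begin{document}
\title{Link Recommendation to Augment Influence Diffusion with a Tight Ratio and No Assumption on the Seeds}
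\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A social platform can widen the reach of a group of users by recommending new links. Influence maximization with augmentation (IMA) models this task. Given an independent cascade network with $n$ nodes and $m$ edges, a seed set $S$, and a set $\Ecand$ of candidate edges leaving $S$, it asks for $k$ candidates that maximize the spread of $S$. Chen, Song and Tang (WWW 2024) gave a $(1-1/\e-\varepsilon)$-approximation in $\tO(k^2\rho(m+n)/\varepsilon^2+k|\Ecand|)$ time. Here $\rho$ is the largest influence of a node divided by the influence of $S$, and it can be of order $n$.

We improve both the ratio and the running time. Let $p$ be the largest probability of a candidate edge. With high probability, our algorithm \sar achieves the ratio $(1-\e^{-p})/p-\varepsilon$ in $\tO(k(m+n)/\varepsilon^2+|\Ecand|)$ time, on every instance and whatever the value of $\rho$. The constant $(1-\e^{-p})/p$ exceeds $1-1/\e$ for all $p<1$, and beating it is NP-hard for each fixed rational $p$. If every non-seed node has a candidate edge whose probability is at least a positive constant, a variant achieves the same ratio in $\tO((m+n+|\Ecand|)/\varepsilon^3)$ time for every budget.
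\end{abstract}

\maketitle

\section{Introduction}
How far a message travels in an online social network depends on who posts it and on who is linked to whom. Influence maximization (IM)~\cite{kempe} optimizes the first factor by choosing seed users in a fixed network. Link recommendation gives a platform some control over the second.

\citet{dangelo} formalized the second task as influence maximization with augmentation (IMA). The seed set $S$ is given, and $k$ edges from seeds to other users are to be chosen from a candidate set $\Ecand$. Under the independent cascade (IC) model the objective is monotone and submodular, so greedy selection applies. \citet{ais} made it scalable through reverse influence sampling (RIS). Their main theorem states that their algorithm \ais is $(1-1/\e-\varepsilon)$-approximate with probability $1-\delta$ and takes time
\begin{equation}\label{eq:ais}
O\Big(\frac{k^2\rho\,(m+n)\log(n/\delta)}{\varepsilon^2}+k|\Ecand|\Big),
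\qquad \rho=\frac{\max_v\sigma(v)}{\sigma(S)},
\end{equation}
where $\sigma$ denotes expected spread.

This theorem leaves room in three places. First, the hardness of $1-1/\e$ comes from candidate edges of probability one, whereas a recommended link rarely transmits with certainty. Second, the time is quadratic in $k$. Third, $\rho$ is controlled only by assuming that the seeds are more influential than any single user. The assumption excludes weak seeds, for which $\rho$ can be of order $n$.

\spara{Contributions} We propose \sar (\textbf{S}plit, \textbf{A}scend, \textbf{R}ound), which addresses all three points. It maximizes a concave relaxation by multiplicative updates. Its gradients come from a reverse search that branches at nodes of low influence and discards branches at nodes of high influence, so that every node is expanded $O(1)$ times in expectation. Let $p$ be the largest candidate probability and let $\alpha(p)=(1-\e^{-p})/p$. We prove the following.
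\begin{enumerate}
\item With probability $1-\delta$, \sar is $(\alpha(p)-\varepsilon)$-approximate. For example, $\alpha(0.5)>0.78$ and $\alpha(0.1)>0.95$. For fixed rational $p$, a better constant is NP-hard to achieve. For small $p$, greedy selection does not achieve it.
\item On every instance, the running time is $\tO(K(m+n)/\varepsilon^2+|\Ecand|)$ with $K\le 1+\min\{k,kp\rho\}$. In contrast, algorithms that only sample the edges of the network need $\Omega(n^2)$ time on sparse graphs, even for $k=1$.
\item If every non-seed node has a candidate edge of probability at least a constant $q>0$, a variant runs in time nearly linear in the input size, for fixed $\varepsilon$ and every $k$.
\end{enumerate}
Throughout, $\tO$ hides factors polynomial in $\log(n/(\varepsilon\delta))$.

\spara{Organization} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the problem and its relaxation. Section~\ref{sec:alg} develops \sar. Section~\ref{sec:theory} proves the main theorem and the lower bounds. Section~\ref{sec:conclusion} closes with an open question.

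\section{Related Work}\label{sec:related}
\subsection{Influence Maximization}
\citet{kempe} proved that greedy seed selection is $(1-1/\e-\varepsilon)$-approximate. \citet{borgs} introduced RIS, which gives this ratio in $\tO(k(m+n)/\varepsilon^2)$ time~\cite{borgs,tim}. \citet{guo} shortened reverse searches by stopping them at seeds chosen in advance. Recently, \citet{seddighin} and \citet{zhang} removed the factor $k$. Zhang reserves a small part of the budget for seeds drawn in proportion to their in-degrees, and our third result adapts that idea. These time bounds use the fact that any node can be made a seed. In IMA, an influential node may have no candidate edge at all.

\subsection{Diffusion-Aware Link Manipulation}
IMA was introduced in~\cite{dangelo}, and \citet{coro} studied it under the linear threshold model. After \ais, \citet{scalim} designed \textsf{ScaLIM}, whose submodular RIS estimator avoids the accuracy $\varepsilon/k$ that \ais requires at each step. They later considered uncertain seeds~\cite{imaus}. Both \ais and \textsf{ScaLIM} select edges greedily from ordinary reverse samples and guarantee $1-1/\e-\varepsilon$. Section~\ref{sec:compare} shows the limits of these two design choices.

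\subsection{Concave Coverage and Rare Events}
\citet{bff} showed that $\alpha(p)$ is the tight ratio for an explicit coverage problem in which an element covered $j$ times earns $1-(1-p)^j$. Our hardness result is a reduction from theirs. \citet{fahrbach} accelerated relax-and-round for explicit concave coverage. Our relaxation follows the Poisson rounding of \citet{dughmi}, and \citet{karimi} applied stochastic gradients to a concave relaxation of IM. We also use multiplicative weights~\cite{ahk} and pipage rounding~\cite{ageev}.

Our branching rule is the RESTART method of rare-event simulation~\cite{restart}. Its weights are learned in stages, in the spirit of~\cite{jsv}. What we add is a search order and a worst-case bound on the variance. The bound rests on Lemma~\ref{lem:heavy}, a weak directed relative of an inequality proposed for undirected percolation by \citet{kozma}. For comparison, \citet{cohen} estimates all reachability counts of a deterministic graph in nearly linear time, and \citet{ffg} approximate two-terminal reliability in polynomial time.

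\section{Preliminaries}\label{sec:prelim}
This section defines the problem and reduces it to concave maximization. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\caption{Main symbols}\label{tab:notation}
\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\sigma(A,S)$, $\OPT$ & Spread of $S$ after adding $A$, and its maximum\\
$\sigma(v)$ & Spread of the single node $v$\\
$\sigma_{-X}(v)$ & Spread of $v$ after the nodes of $X$ are deleted\\
$p$ & Largest probability of a candidate edge\\
$\beta$ & Largest value of $p_{u,v}\sigma(v)$ over candidate edges\\
$F$, $F^*$, $g$ & Relaxation, its maximum, and its supergradient\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Definition}
Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m$ edges. In the IC model, each edge $\edge{u,v}$ is \emph{live} independently with probability $p_{u,v}$. The spread $\sigma(T)$ of a node set $T$ is the expected number of nodes reachable from $T$ along live edges~\cite{kempe}. We write $\sigma(A,S)$ for the spread of $S$ after the edges of $A$ are added. We write $\sigma_{-X}(v)$ for the spread of $v$ in $G-X$, which is $0$ if $v\in X$.

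\begin{definition}[IMA~\cite{dangelo}]
The input is $G$, a nonempty seed set $S$, a set $\Ecand\subseteq(S\times V)\setminus E$ of candidate edges with their probabilities, and a budget $k\ge1$. The goal is to maximize $\sigma(A,S)$ over all $A\subseteq\Ecand$ with $|A|\le k$.
\end{definition}

Candidates that have probability zero or enter $S$ are useless. We discard them and assume $k\le|\Ecand|$. A live candidate edge has the same effect as making its head a seed~\cite{ais}. Hence
\begin{equation}\label{eq:beta}
\beta:=\max_{\edge{u,v}\in\Ecand}p_{u,v}\,\sigma(v)\le\min\{1,p\rho\}\cdot\OPT .
\end{equation}
We charge unit time for real arithmetic, exponentials, logarithms and uniform random numbers.

\subsection{Reverse Influence Sampling}
A random reverse reachable (RR) set $R$ consists of the nodes of $G$ that reach a uniformly random root along live edges. It satisfies $\sigma(T)=n\Pr[R\cap T\ne\emptyset]$ for all $T\subseteq V$~\cite{borgs}. Averaging over the live edges of $A$ gives
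\begin{equation}\label{eq:rr}
\sigma(A,S)=n\,\E\Big[1-\Ind[R\cap S=\emptyset]\prod_{\edge{u,v}\in A,\ v\in R}(1-p_{u,v})\Big].
\end{equation}

\subsection{Relax-and-Round Framework}
For $v\notin S$, let $a_{v,1}\ge a_{v,2}\ge\cdots$ be the probabilities of the candidates entering $v$, followed by zeros. Let $\pi_v$ be the piecewise linear function with $\pi_v(0)=0$ and slope $a_{v,i}$ on $[i-1,i]$. It is concave and nondecreasing. Let $\pi_v'$ be its right derivative.

An \emph{allocation} is a vector $y\ge0$ indexed by $V\setminus S$ with $\sum_vy_v=k$. An integral allocation defines a feasible set $A_y$, which takes the best $y_v$ candidates entering each $v$, or all of them if there are fewer. For any $y\ge0$, define
\[
F(y)=n\,\E\Big[1-\Ind[R\cap S=\emptyset]\prod_{v\in R}\e^{-\pi_v(y_v)}\Big].
\]
This function is nonnegative, nondecreasing and concave. Let $F^*$ be its maximum over allocations.

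Let the random set $L$ contain each $v\notin S$ independently with probability $1-\e^{-\pi_v(y_v)}$. Then $F(y)=n\Pr[R\cap(S\cup L)\neq\emptyset]$. Put
\begin{equation}\label{eq:grad}
g_v(y)=\pi_v'(y_v)\cdot n\Pr[v\in R,\ R\cap(S\cup L)=\emptyset].
\end{equation}
The tangent bounds for $z\mapsto1-\e^{-z}$ and for each $\pi_v$ show that
\begin{equation}\label{eq:tangent}
F(y')\le F(y)+g(y)\cdot(y'-y)\qquad\text{for all }y,y'\ge0.
\end{equation}

\begin{lemma}\label{lem:relax}
An allocation $y$ can be rounded in $O(n)$ time to a random integral allocation $Y$ with $\E[\sigma(A_Y,S)]\ge F(y)$. Moreover,
\[
\sigma(S)+\alpha(p)\big(\OPT-\sigma(S)\big)\le F^*\le\OPT .
\]
\end{lemma}
\begin{proof}
For an integer $j\ge0$ and $s\in[0,1]$, let
\[
c_v(j+s)=(1-s\,a_{v,j+1})\prod_{i\le j}(1-a_{v,i})\le\e^{-\pi_v(j+s)}.
\]
Define $\Phi$ like $F$, with $c_v$ in place of $\e^{-\pi_v}$. Then $\Phi\ge F$, and $\Phi(y)=\sigma(A_y,S)$ for integral $y$ by~\eqref{eq:rr}.

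A non-integral allocation has two fractional coordinates $y_u,y_v$. Consider the segment on which $y_u+y_v$ is fixed and both stay in their current unit intervals. On it, $c_u$ and $c_v$ are affine, one nonincreasing and the other nondecreasing. Their product is therefore concave, and $\Phi$ is convex. Move to a random endpoint so that the mean of $y$ is preserved. This does not decrease $\E[\Phi]$, and it makes another coordinate integral. At most $n$ moves produce $Y$. It follows that $F^*\le\OPT$.

For the lower bound, take an optimal set of exactly $k$ edges and let $y_v$ count those entering $v$. Fix $R$ disjoint from $S$, and let $x_1,x_2,\dots$ be the probabilities of the optimal edges with heads in $R$. Then $\sum_{v\in R}\pi_v(y_v)\ge\sum_ix_i$. Since $\alpha$ is decreasing, $\e^{-x_i}\le1-\alpha(p)x_i$. Thus
\begin{align*}
1-\prod_i\e^{-x_i}&\ge\sum_i\alpha(p)x_i\prod_{j<i}\big(1-\alpha(p)x_j\big)\\
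&\ge\alpha(p)\Big(1-\prod_i(1-x_i)\Big).
\end{align*}
The RR sets that meet $S$ contribute $\sigma(S)$ to both $F(y)$ and $\OPT$. Taking expectations finishes the proof.
\end{proof}

\section{A Faster and Tighter Algorithm for IMA}\label{sec:alg}
To maximize $F$, we need estimates of all coordinates of $g$. Ordinary RR sets are wasteful for this purpose: it takes many of them to see the nodes of low influence, and each may traverse all the nodes of high influence. We first build an estimator that treats all nodes evenly. We then derive gradient estimates and assemble the algorithm.

\subsection{An Efficient Estimator via Splitting}\label{sec:split}
Let $J=\lceil\log_2n\rceil$. For each edge $\edge{w,u}$ of positive probability, put $s=\min\{J,\lfloor\log_2(1/p_{w,u})\rfloor\}$. Replace the edge by a path from $w$ to $u$ whose first edge has probability $2^sp_{w,u}$ and whose other $s$ edges have probability $1/2$. The resulting graph $\widehat G$ has $\widehat n\le n+mJ$ nodes. Only original nodes are counted in spreads, so the spreads of original nodes do not change.

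For $f\in\{0,\dots,J\}$, let $s_f(u)=\max\{2^f,\sigma(u)\}$. Then
\begin{equation}\label{eq:smooth}
s_f(w)\ge s_f(u)/2\qquad\text{for every edge $\edge{w,u}$ of $\widehat G$.}
\end{equation}
Indeed, the set reachable from $u$ does not depend on this edge, so $\sigma(w)\ge\sigma(u)/2$ if its probability is at least $1/2$. Otherwise it is the first edge of a path with $s=J$, and $\sigma(u)\le n2^{-J}\le1$.

The next lemma says that a node of low influence seldom reaches any node of high influence. Cycles make this delicate, since a cascade may use up the edges that make a node influential before it arrives there. We control this loss by an iteration in the style of Khas'minskii's lemma.

\begin{lemma}\label{lem:heavy}
For every node $v$ of $\widehat G$, every $\theta>0$ and every integer $r\ge1$,
\[
\Pr[v\text{ reaches some $h$ with }\sigma(h)\ge\theta]\le\frac{3r\,\sigma(v)}{\theta}+\widehat n\,2^{-r}.
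\]
\end{lemma}
\begin{proof}
Explore forward from $v$. Each step picks a reached but unprocessed node by a fixed rule and reveals its outgoing edges. If there is no such node, the step does nothing. Let $X_i$ be the processed set after $i$ steps, and let $\mathcal F_i$ be the information revealed. The final set $X=X_{\widehat n}$ consists of all nodes reachable from $v$.

Put $b=\theta/(3r)$ and $M_i=\E[\,|X\cap V|\mid\mathcal F_i]$. This is a nonnegative martingale with $M_0=\sigma(v)$. By Doob's inequality, $\Pr[\max_iM_i>b]\le\sigma(v)/b$. It remains to show, for each $h$ with $\sigma(h)\ge\theta$, that
\begin{equation}\label{eq:single}
\Pr[h\in X,\ \max\nolimits_iM_i\le b]\le2^{-r}.
\end{equation}

Let $D_i=\sigma_{-X_i}(h)$, which is nonincreasing in $i$. No live edge leaves $X$. Hence a node reachable from $h$ in $\widehat G-X_i$ either lies in $X$ or is reachable from $h$ in $\widehat G-X$. At every step, the edges whose tails are unprocessed still have their original distribution. Taking conditional expectations therefore gives
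\begin{equation}\label{eq:drop}
\E[D_i-D_{\widehat n}\mid\mathcal F_i]\le M_i .
\end{equation}
Since $X_{i+1}$ is determined by $\mathcal F_i$, this also yields $D_i-D_{i+1}\le M_i$.

Let $i_0=0$, and let $i_{t+1}$ be the first $i$ with $D_i\le D_{i_t}-2b$. Let $\mathcal E_t$ be the event that $i_0,\dots,i_t$ exist and that $M_{i_0},\dots,M_{i_t}\le b$. By~\eqref{eq:drop} at time $i_t$ and Markov's inequality, $\Pr[\mathcal E_{t+1}]\le\Pr[\mathcal E_t]/2$.

On the event in~\eqref{eq:single}, $D_i$ falls from at least $3rb$ to $0$ in steps of at most $b$. It falls by at most $3b$ between $i_t$ and $i_{t+1}$, so $\mathcal E_r$ occurs. This proves~\eqref{eq:single}.
\end{proof}

\spara{The search} Give each node $u$ of $\widehat G$ a \emph{level} $\ell(u)\in\{0,\dots,J\}$. The levels are \emph{$f$-valid} if
\[
s_f(u)/4\le2^{\ell(u)}\le2s_f(u)\qquad\text{for all }u.
\]
Fix $X\subseteq V$. The \emph{state} of a reverse search in $\widehat G-X$ records the discovered nodes, together with one stack of \emph{pending} items for each level. Initially the only pending item is a token of level $0$. To \emph{expand} an item, we remove it from its stack and proceed as follows.
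\begin{itemize}
\item For the token, we draw one of $2^J$ slots uniformly. Each node of $V\setminus X$ occupies one slot, and the other slots are empty. The drawn node, if any, becomes discovered and pending.
\item For a node, we sample its incoming edges in $\widehat G-X$. The undiscovered tails of live edges become discovered and pending.
\end{itemize}
The \emph{plain search} always expands the top item of the lowest nonempty stack. From the initial state, it expands $v$ with probability $\sigma_{-X}(v)/2^J$.

Our estimator sets all credits $Z_u$ to zero and calls $\Split(J)$, given in Algorithm~\ref{alg:split}, on the initial state. Every expansion uses fresh randomness.

\begin{algorithm}[t]
\caption{$\Split(j)$}\label{alg:split}
\begin{algorithmic}[1]
\While{some pending item has level at most $j$}
  \If{some pending item has level less than $j$}
    \State $\Split(j-1)$;
    \State undo that call's changes to the state, keeping its credits;
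    \State $\Split(j-1)$;
  \Else
    \State let $u$ be the top pending item of level $j$;
    \State $Z_u\gets Z_u+2^j$, and expand $u$;
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $r=\lceil\log_2\widehat n\rceil+J$ and $\kappa=70Jr=O(\log^2n)$. With $f$-valid levels, the estimator takes $\tO(m+n)$ expected time, and every node $v$ of $\widehat G$ satisfies
\[
\E[Z_v]=\sigma_{-X}(v),\qquad \E[Z_v^2]\le\kappa\,s_f(v)\,\sigma_{-X}(v).
\]
\end{lemma}
\begin{proof}
\emph{Mean.} From any state, compare $\Split(j)$ with the plain search that stops once no item of level at most $j$ is pending. We claim that
\begin{enumerate}
\item[(a)] their final states have the same distribution, and
\item[(b)] the expected credit that $\Split(j)$ gives to $v$ is $2^j$ times the probability that the stopped search expands $v$.
\end{enumerate}
We use induction on $j$. Each iteration of the loop advances the state as the plain search does, by one expansion or by the second call of a pair. Its expected credit is $2^j$ times the probability that this advance expands $v$. For an expansion this is immediate, and for a pair each call contributes $2^{j-1}$ times that probability. Summing over the boundedly many iterations proves the claim. Taking $j=J$ gives the mean. Note that (b) also applies to the remainder of a call from the start of any iteration.

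\emph{Time.} Each expansion of a node $u$ earns it $2^{\ell(u)}$. So $u$ is expanded $\sigma_{-X}(u)/2^{\ell(u)}\le4$ times in expectation. The token is expanded $2^J$ times. Every call performs an expansion or makes at least two calls, so there are at most twice as many calls as expansions. With a log of changes, each expansion is undone at most once, at the cost of performing it. The expected time is thus nearly linear in the size of $\widehat G$.

\emph{Second moment.} Call a state \emph{$j$-heavy} if the token is not pending and every pending node $h$ has $s_f(h)\ge2^j/4$. Let $\psi_j$ be the probability that $v$ reaches some node $h$ with $s_f(h)\ge2^j/4$ in $\widehat G$. From a $j$-heavy state, the plain search expands $v$ with probability at most $\psi_j$, because $v$ must reach a pending node through edges not yet sampled. For $j\ge1$ we use two facts.
\begin{enumerate}
\item[(c)] After $\Split(j)$ finishes a pair of calls, the state is $j$-heavy.
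\item[(d)] When $\Split(j)$ starts a pair of calls, the state is initial or $j$-heavy.
\end{enumerate}
Fact (c) holds because all pending levels are then at least $j$. For the same reason, two pairs are never consecutive iterations. So a pair either follows an expansion at level $j$ or starts from the state in which the call began. By downward induction on $j$, its starting state is initial or is the result of an expansion at some level $i\ge j$. Before that expansion, all pending nodes had $s_f\ge2^i/2$. Now~\eqref{eq:smooth} gives (d).

Condition on the history up to a moment at which $v$ receives a credit. One call is active at each level from $\ell(v)$ to $J$. The innermost call gives $v$ no further credit, since $v$ is now expanded in its state. An active call of level $j>\ell(v)$ has at most two parts still to begin.
\begin{itemize}
\item The second call of its current pair. By (b) and (d), this gives at most $2^{j-1}(\psi_j+\sigma(v)/2^J)$ in expectation.
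\item Its later iterations. By (b) and (c), these give at most $2^j\psi_j$ in expectation.
\end{itemize}
The expected later credit is therefore at most $\sigma(v)+\frac32\sum_{j=1}^J2^j\psi_j$.

The terms with $2^j/4\le2^f$ sum to at most $8\cdot2^f$. For the other terms, $s_f(h)\ge2^j/4$ means $\sigma(h)\ge2^j/4$, and Lemma~\ref{lem:heavy} gives $2^j\psi_j\le12r\sigma(v)+1$. So the expected later credit is at most $33Jr\,s_f(v)$.

Finally, $Z_v^2$ is the sum of $c(c+2c')$ over all credits $c$ given to $v$, where $c'$ is the total credit given to $v$ afterwards. Since $c\le2s_f(v)$, we obtain $\E[Z_v^2]\le(2+66Jr)\,s_f(v)\,\E[Z_v]$.
\end{proof}

The estimator can also find its own levels.

\begin{corollary}\label{cor:estimate}
Let $\gamma,\delta\in(0,1)$. Each of the following tasks can be done with probability at least $1-\delta$.
\begin{enumerate}
\item Compute $0$-valid levels, in $\tO(m+n)$ time.
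\item Given an integral allocation $y$, estimate $\sigma(A_y,S)$ with relative error $\gamma$, in $\tO((m+n)/\gamma^2)$ time.
\end{enumerate}
The second task assumes that the products $c_v(j)$ have been tabulated.
\end{corollary}
\begin{proof}
Suppose the levels are $f$-valid, and take $X=\emptyset$. Average a group of $\lceil10\kappa/\gamma^2\rceil$ runs, and output zeros if the group exceeds ten times its expected time bound. By the inequalities of Chebyshev and Markov, the output for a fixed node $u$ is within $\gamma s_f(u)$ of $\sigma(u)$ with probability at least $0.8$. The medians $\widetilde\sigma(u)$ of $O(\log(n/\delta))$ groups are this accurate for all $u$, except with probability $\delta/(J+1)$.

The levels $\ell\equiv J$ are $J$-valid. Given $f$-valid levels with $f\ge1$, use accuracy $1/4$. Then $\widetilde s(u)=\max\{2^{f-1},\widetilde\sigma(u)\}$ is within $s_{f-1}(u)/2$ of $s_{f-1}(u)$. So the levels $\min\{J,\lfloor\log_2\widetilde s(u)\rfloor\}$ are $(f-1)$-valid. After $J$ stages the first task is done, and one more stage estimates the spreads of all original nodes with any given relative error.

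For the second task, add a node with an edge of probability $1$ to each seed and an edge of probability $1-c_v(y_v)$ to each $v\notin S$. Its spread is $1+\sigma(A_y,S)\le2\sigma(A_y,S)$. Apply the above to this graph with relative error $\gamma/2$.
\end{proof}

\subsection{Accelerating Gradient Estimation}\label{sec:gradient}
A \emph{gradient estimate of width $b$} at $y$ is a random vector $\widehat g\ge0$ with
\[
\E[\widehat g_v]=g_v(y),\qquad\E[\widehat g_v^{\,2}]\le b\,g_v(y)\qquad\text{for all }v\notin S.
\]
Our first estimate works on every instance.

\begin{lemma}\label{lem:oracle1}
Given $0$-valid levels, we can compute a number $b\le8\kappa\beta$ and draw a gradient estimate of width $b$ at any allocation in $\tO(m+n)$ expected time.
\end{lemma}
\begin{proof}
Draw $L$, simulate one cascade from $S\cup L$ in $G$, and let $X$ be the set reached. Run the splitting estimator on $\widehat G-X$, and return $\widehat g_v=\pi_v'(y_v)Z_v$.

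The second factor in~\eqref{eq:grad} is the expected number of nodes reachable from $v$ but not from $S\cup L$. These are the nodes reachable from $v$ in $G-X$, whose edges the cascade has not examined. Hence $g_v(y)=\pi_v'(y_v)\,\E[\sigma_{-X}(v)]=\E[\widehat g_v]$.

Since $s_0(v)=\sigma(v)$ and $\pi_v'(y_v)\sigma(v)\le\beta$, Lemma~\ref{lem:split} gives $\E[\widehat g_v^{\,2}]\le\kappa\beta\,g_v(y)$. We take $b=4\kappa\max_{v\notin S}a_{v,1}2^{\ell(v)}$, which lies in $[\kappa\beta,8\kappa\beta]$.
\end{proof}

When every non-seed node has a candidate edge, a much cheaper estimate is available. Let $d_v$ be one plus the total degree of $v$ in $G$. For $\lambda\in(0,1)$, put
\[
y^0_v=\lambda k\,d_v\Big/\sum\nolimits_{u\notin S}d_u .
\]
This is a fractional version of the reserved seeds of \citet{zhang}.

\begin{lemma}\label{lem:oracle2}
Suppose that $a_{v,1}\ge q>0$ for all $v\notin S$. After $O(m+n)$ preprocessing, we can list the nonzero entries of a gradient estimate of width $np$ at any allocation $y\ge y^0$ in expected time
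\[
\tO\Big(\Big(\frac{m+n}{\lambda kq}+\frac1{q^2}\Big)\frac{\OPT}{n}\Big),
\]
and always in $\tO(m+n)$ time.
\end{lemma}
\begin{proof}
Generate an RR set of $G$, listing live incoming edges one at a time. The next live edge is found by binary search in the prefix products of the failure probabilities, with edges of probability one listed separately. When a node $v$ is discovered, abort at once if $v\in S$. Otherwise toss a coin, and abort with probability $z_v=1-\e^{-\pi_v(y_v)}$.

An aborted search returns $0$. A completed search returns $\widehat g_v=n\pi_v'(y_v)\le np$ for the nodes it found. By~\eqref{eq:grad}, this is an estimate of width $np$.

Let $D$ be the set of non-seed nodes discovered. The expected number of successful coins equals the probability that a coin aborts the search. Hence
\[
\E\Big[\sum_{v\in D}z_v\Big]\le\frac{F(y)}n\le\frac{\OPT}n,
\qquad\text{where } z_v\ge\frac q2\min\{1,y_v^0\}.
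\]
Call $v$ a \emph{hub} if $y_v^0\ge1$. Let $N$ be the number of hubs in $D$, and let $Q$ be the sum of $d_v$ over the other nodes of $D$. The display gives
\[
\E[Q]\le\frac{2(n+2m)}{\lambda kq}\cdot\frac{\OPT}n,\qquad
\E[N]\le\frac2q\cdot\frac{\OPT}n .
\]
Each hub aborts the search with probability at least $q/2$. Therefore $\E[(N-i+1)^+]\le(2/q)\Pr[N\ge i]$ for all $i\ge1$. Summing over $i$ yields $\E[N^2]\le(4/q)\E[N]$.

Every listed edge, except possibly the last, has both ends in $D$. The nodes of $D$ and the edges among them number at most $Q+N^2$. So the time is $\tO(Q+N^2)$ unless the root is a seed. That case costs $O(1)$ and has probability at most $\OPT/n$.
\end{proof}

\subsection{Putting It Together}
The procedure $\Ascend(\Theta)$ takes a guess $\Theta$ of $\OPT$ and uses gradient estimates of width $b$. It starts with $w_v=1$ for all $v\notin S$ and performs $T=\lceil kb\ln n/(\lambda^2\Theta)\rceil$ rounds. In round $t$ it sets
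\[
W_t=\sum\nolimits_vw_v,\qquad x^t=kw/W_t,\qquad y^t=y^0+(1-\lambda)x^t .
\]
It then draws an estimate $\widehat g^{\,t}$ at the allocation $y^t$ and multiplies each $w_v$ by $1+\lambda\widehat g^{\,t}_v/b$. The output is $\bar y=\frac1T\sum_ty^t$.

Coordinates of $y^t$ are computed on demand. To obtain $\bar y$, we keep the prefix sums of $1/W_t$ and update the total of $v$ only when $w_v$ changes, and once at the end. The running time is thus $O(n)$ plus a constant times the cost of the estimates.

\begin{lemma}\label{lem:ascend}
If $\Theta\le\OPT$, then $F(\bar y)\ge F^*-12\lambda\OPT$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $\eta=\lambda/b$ and $g^t=g(y^t)$, and let $y^*$ attain $F^*$. We have $W_{t+1}=W_t(1+\eta\,\widehat g^{\,t}\cdot x^t/k)$, and $z-z^2\le\ln(1+z)\le z$ for $z\ge0$. Comparing the final weight of $v$ with the final total weight gives
\[
\sum_t\big(\eta\widehat g^{\,t}_v-(\eta\widehat g^{\,t}_v)^2\big)\le\ln n+\frac\eta k\sum_t\widehat g^{\,t}\cdot x^t .
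\]
Take expectations, use the width bound, multiply by $y_v^*/\eta$ and sum over $v$. Since $k\ln n/\eta\le\lambda T\Theta$, we get
\[
(1-\lambda)\,\E\sum_tg^t\cdot y^*\le\E\sum_tg^t\cdot x^t+\lambda T\Theta .
\]
Put $y'=(1-\lambda)^2y^*$. As $(1-\lambda)x^t\le y^t$, it follows that $\E\sum_tg^t\cdot(y'-y^t)\le\lambda T\Theta$. By~\eqref{eq:tangent} and concavity,
\[
\E[F(\bar y)]\ge F(y')-\lambda\Theta\ge(1-\lambda)^2F^*-\lambda\Theta\ge F^*-3\lambda\OPT .
\]
Now apply Markov's inequality to $F^*-F(\bar y)\ge0$.
\end{proof}

Rounding is good only in expectation. Evaluating $1/\lambda$ roundings to accuracy $\lambda$ would cost a factor $\lambda^{-3}$. We avoid this with a multi-scale argument that goes back to \citet{levin}.

\begin{lemma}\label{lem:shortlist}
Given an allocation $y$, we can compute a shortlist of $I=\lceil\log_2(4/\lambda)\rceil$ integral allocations in $\tO((m+n)/\lambda^2)$ time. With probability at least $1-\delta$, one of them has spread at least $F(y)-\lambda\OPT$.
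\end{lemma}
\begin{proof}
For $0\le i<I$, let $\gamma_i=2^{i-1}\lambda<2$. Draw $\lceil I2^i\ln(2/\delta)\rceil$ independent roundings of $y$. Estimate each with relative error $\gamma_i/2$ by Corollary~\ref{cor:estimate}, and shortlist the one with the largest estimate. We let all estimates together fail with probability at most $\delta/2$. Since $2^i/\gamma_i^2\le4/\lambda^2$, the time bound holds.

Let $U=(\sigma(A_Y,S)-F(y))/\OPT+\lambda$ for a random rounding $Y$. Then $U\le2$, and $\E[U]\ge\lambda$ by Lemma~\ref{lem:relax}. Hence
\[
\frac\lambda2\le\int_{\lambda/2}^2\Pr[U\ge s]\,ds\le\sum_{i<I}\gamma_i\Pr[U\ge\gamma_i].
\]
So some $i$ has $\Pr[U\ge\gamma_i]\ge1/(I2^i)$. With probability at least $1-\delta/2$, a rounding drawn for this $i$ has $U\ge\gamma_i$. Its estimates err by at most $\gamma_i\OPT/2$, so the rounding shortlisted for this $i$ has $U\ge0$.
\end{proof}

Algorithm~\ref{alg:sar} combines these parts. Its \emph{general version} uses the estimates of Lemma~\ref{lem:oracle1}, and its \emph{RR version} uses those of Lemma~\ref{lem:oracle2}. The time limit in Line~\ref{line:ascend} is specified in the next section.

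\begin{algorithm}[t]
\caption{\sar}\label{alg:sar}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $G,S,\Ecand,k,\varepsilon,\delta$. \textbf{Output:} at most $k$ candidate edges.
\State $\lambda\gets\min\{\varepsilon,0.1\}/14$, \ $\delta'\gets\delta/(3J+13)$;
\State sort the candidates of each node, and tabulate $\pi_v$ and $c_v$;
\State compute $0$-valid levels, with failure probability $\delta'$;
\For{$\Theta=n,n/2,n/4,\dots$, as long as $\Theta\ge1/8$}
  \State run $\Ascend(\Theta)$ independently $\lceil\log_2(1/\delta')\rceil$ times, and discard runs that exceed the time limit;\label{line:ascend}
  \State apply Lemma~\ref{lem:shortlist} to each output, with failure probability $\delta'$;
  \State estimate all shortlisted spreads with relative error $\lambda/2$ and total failure probability $\delta'$;\label{line:final}
  \If{the largest estimate is at least $2\Theta$}
    \State \Return the edge set with that estimate;
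  \EndIf
\EndFor
\State \Return $\emptyset$;
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We now prove the guarantees of \sar and compare them with those of \ais.

\subsection{Analysis of \sar}
\begin{theorem}\label{thm:main}
Consider an IMA instance under the IC model with largest candidate probability $p$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:sar} returns a set $A\subseteq\Ecand$ of at most $k$ edges with
\begin{align*}
\sigma(A,S)&\ge\sigma(S)+\alpha(p)\big(\OPT-\sigma(S)\big)-\varepsilon\OPT\\
&\ge\Big(\frac{1-\e^{-p}}p-\varepsilon\Big)\OPT
\end{align*}
and meets the following time bound.
\begin{enumerate}
\item On every instance, the general version takes time
\[
\tO\Big(\frac{K(m+n)}{\varepsilon^2}+|\Ecand|\Big),
\]
where $K=1+k\beta/\OPT\le1+\min\{k,kp\rho\}$.
\item If every node outside $S$ is the head of a candidate edge of probability at least $q>0$, the RR version takes time
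\[
\tO\Big(\frac{p}{q\,\varepsilon^2}\Big(\frac{m+n}\varepsilon+\frac kq\Big)+|\Ecand|\Big).
\]
\end{enumerate}
\end{theorem}

We first fix the time limit. In the general version with valid levels, a run of $\Ascend$ takes $\tO(T(m+n))$ expected time. In the RR version, $T\le1+kpn\ln n/(\lambda^2\Theta)$. So when $\Theta>\OPT/8$, Lemma~\ref{lem:oracle2} bounds the expected time of a run by
\begin{equation}\label{eq:rrtime}
\tO\Big(m+n+\frac{kp}{\lambda^2}\Big(\frac{m+n}{\lambda kq}+\frac1{q^2}\Big)\Big).
\end{equation}
Neither bound involves $\OPT$. The time limit is four times the bound for the version in use.

\spara{Approximation Guarantee} Assume that the levels are valid, and consider a guess with $\OPT/8<\Theta\le\OPT$. By Lemma~\ref{lem:ascend} and Markov's inequality, each run meets the time limit and has $F(\bar y)\ge F^*-12\lambda\OPT$ with probability at least $1/2$. So some run does, except with probability $\delta'$. By Lemma~\ref{lem:shortlist}, the shortlist of the first such run contains a solution of spread at least $F^*-13\lambda\OPT$, except with probability $\delta'$.

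There are at most $J+4$ guesses. Hence, except with probability $(1+3(J+4))\delta'=\delta$, the levels are valid, these two events hold for every such guess that is tried, and all estimates in Line~\ref{line:final} are accurate. Assume this from now on.

For a guess in $(\OPT/8,\OPT]$, the solution with the largest estimate has spread at least $F^*-14\lambda\OPT$. Its estimate is also at least this large. Since $F^*\ge(1-1/\e)\OPT$ and $14\lambda\le0.1$, the estimate exceeds $\OPT/2$. The algorithm therefore stops no later than the first guess $\Theta\le\OPT/4$, and that guess exceeds $\OPT/8\ge1/8$. It cannot stop while $\Theta>\OPT$, because all estimates are below $2\OPT$. Thus $\sigma(A,S)\ge F^*-\varepsilon\OPT$, and Lemma~\ref{lem:relax} gives the guarantee.

\spara{Time Complexity} Sorting, tabulating and writing the output take $\tO(n+|\Ecand|)$ time. The levels, shortlists and final estimates take $\tO((m+n)/\varepsilon^2)$ time in total. There are $\tO(1)$ runs of $\Ascend$, all with $\Theta>\OPT/8$.

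In the general version, $b\le8\kappa\beta$ gives $T=\tO(K/\varepsilon^2)$, and the bound on $K$ follows from~\eqref{eq:beta}. In the RR version, the claim follows from~\eqref{eq:rrtime} and $p\ge q$. This proves Theorem~\ref{thm:main}.\qed

\spara{Remark} Since $k\le|\Ecand|$, the second bound is $\tO((m+n+|\Ecand|)/\varepsilon^3)$ for constant $q$. Neither bound restricts the probabilities of the edges of $G$.

\subsection{Comparison with \ais}\label{sec:compare}
Relative to~\eqref{eq:ais}, Theorem~\ref{thm:main} replaces $k^2\rho$ by at most $1+\min\{k,kp\rho\}$, and $k|\Ecand|$ by $|\Ecand|$. It has more logarithmic factors, so~\eqref{eq:ais} can be smaller when $k^2\rho$ is at most polylogarithmic. The ratios agree at $p=1$, and ours is larger for every $p<1$. The ratio cannot be improved further in terms of $p$.

\begin{proposition}
Fix a rational $p\in(0,1]$ and $\varepsilon>0$. It is NP-hard to approximate IMA within $\alpha(p)+\varepsilon$, even if there is one seed and every other node has a candidate edge of probability $p$.
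\end{proposition}
\begin{proof}
Given a set system, let $C(\mathcal T)=\sum_a(1-(1-p)^{j_a})$, where $j_a$ is the number of sets of $\mathcal T$ that contain the element $a$. For every constant $\varepsilon'>0$, it is NP-hard to maximize $C$ over families of $k$ sets within $\alpha(p)+\varepsilon'$~\cite[Theorem~4 and Table~1]{bff}.

Create an isolated seed, a node for each set, and $B=\lceil2(k+1)/(p\varepsilon)\rceil$ copies of each element. Join each set to the copies of its elements by edges of probability one. Give every non-seed node a candidate edge of probability $p$. If $\mathcal T$ is the family of sets whose nodes are heads of edges of $A$, then
\[
B\,C(\mathcal T)\le\sigma(A,S)\le B\,C(\mathcal T)+k+1 .
\]
The maximum of $C$ is at least $p$. So an $(\alpha(p)+\varepsilon)$-approximation for IMA yields an $(\alpha(p)+\varepsilon/2)$-approximation for $C$, after padding $\mathcal T$ to $k$ sets.
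\end{proof}

The last two propositions explain why \sar departs from both greedy selection and ordinary sampling.

\begin{proposition}
There are instances with arbitrarily small $p$ on which greedy selection with exact spreads obtains less than $0.96\,\OPT$.
\end{proposition}
\begin{proof}
Let $k$ be even and $p=1-16^{-1/k}$, so that $kp\to\ln16$ as $k\to\infty$. Let $B=k^2$. Take an isolated seed and two pools of $4B$ nodes each. There are $k$ \emph{broad} nodes that point to both pools. For each pool, there are $k/2$ \emph{narrow} nodes, each pointing to that pool and to $B$ private nodes. All these edges have probability one. The broad and narrow nodes have candidate edges of probability $p$.

After $j$ broad choices, a broad node gains $p(1+8B(1-p)^j)$ and a narrow node gains $p(1+4B(1-p)^j+B)$. The former is larger while $j<k/2$. So greedy spends a fraction $x\ge1/2$ of its budget on broad nodes. By the AM--GM inequality, its spread divided by $8B$ is at most $\phi(x)+o(1)$, where
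\[
\phi(x)=1-16^{-(1+x)/2}+(1-x)(\ln16)/8 .
\]
The function $\phi$ is decreasing on $[0,1]$, and choosing all narrow nodes gives $\phi(0)+o(1)$. Finally, $\phi(1/2)/\phi(0)<0.957$.
\end{proof}

Call an algorithm \emph{sample-based} if it accesses the probabilities of $G$ only by sampling the live incoming or outgoing edges of a node. It may read the topology and the candidate probabilities freely. Monte-Carlo greedy and \ais are sample-based. \sar is not, because it subdivides edges according to their probabilities.

\begin{proposition}
A sample-based algorithm that returns a $1/2$-approximation with probability at least $1/2$ needs $\Omega(n^2)$ samples in the worst case, even for $k=1$ and $m=O(n)$.
\end{proposition}
\begin{proof}
For $N\ge10$, take an isolated seed, $N$ paths $u_i\to u_i'\to t$, and edges from $t$ to $N$ leaves. The candidates enter the nodes $u_i$. The edge $\edge{u_i,u_i'}$ has probability $10/N$ for one uniformly random index $i^*$, and probability $0$ for the other indices. All remaining edges and all candidates have probability one. Choosing $u_{i^*}$ gives spread at least $12$, and any other choice gives at most $2$.

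Each sample tests at most one edge $\edge{u_i,u_i'}$. Fix the algorithm's own randomness, and follow the execution in which all such tests fail. The real execution departs from it within $N^2/100$ samples with probability at most $\frac{N^2}{100}\cdot\frac1N\cdot\frac{10}N=\frac1{10}$. The execution without successes outputs $u_{i^*}$ with probability at most $1/N$. So the algorithm succeeds within $N^2/100$ samples with probability at most $1/5$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the IC model, $(1-\e^{-p})/p$ is the tight approximation ratio for IMA in terms of the largest candidate probability. With high probability, \sar attains it up to $\varepsilon$ in $\tO(k(m+n)/\varepsilon^2+|\Ecand|)$ time, with no assumption on the influence of the seeds. We removed the remaining factor $k$ when every non-seed node has a candidate edge of probability bounded below by a constant. Whether it can be removed for arbitrary candidate sets is left open. Our results are theoretical, and we have not evaluated \sar experimentally.

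\end{document}
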